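# The Franz–Parisi phase diagram of $p$-spin glass models on regular random graphs: exactness of the replica symmetric ansatz for large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $\pm J$ $p$-spin glass on a $C$-regular random graph, attracted by a field to a reference configuration drawn from its own Gibbs measure. For all sufficiently large $p$ and every $C>p$, we prove that the replica symmetric cavity method gives the exact free energy, at every field strength and every temperature down to the glass transition temperature $T_{\rm K}$. In the same range we establish the phase diagram predicted by Franz and Parisi. There is exactly one first-order line. It starts from $T_{\rm K}$ at zero field and ends at a critical point with mean-field exponents.

## 1. Introduction

Spin glasses with $p$-body interactions on random graphs are among the simplest models of a glass transition with finite connectivity [1]. For $p\ge3$ the paramagnetic solution is still locally stable at the transition temperature $T_{\rm K}$. The transition is therefore usually located by one-step replica symmetry breaking (1RSB).

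Franz and Parisi [2] proposed another route. One draws an equilibrium configuration and computes the free energy of a second copy as a function of its overlap with the first. The Legendre transform of this potential is the free energy in a field that points along the reference configuration. They predicted [3] that the overlap jumps across a line in the temperature–field plane, which leaves $T_{\rm K}$ at zero field and terminates at a critical point. The glass transition can then be detected from within the liquid phase.

Ueda and Sasa [4] applied this idea to regular random graphs. They evaluated the Legendre transform under the replica symmetric (RS) ansatz, with a two-body approximation of the cavity fields, and obtained $T_{\rm K}$ from the crossing of two solutions at zero field. Their method assumes that an RS calculation suffices. This is not evident, since the replica method predicts symmetry breaking in part of the potential even for the spherical model [5].

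Here we prove that the RS calculation is exact when $p$ exceeds an absolute constant. The result covers every connectivity $C>p$, every $T\ge T_{\rm K}$ and every attractive field, with both copies at the same temperature. We also determine the phase diagram in this range, including its critical point. To our knowledge, the Franz–Parisi diagram had not been proved for a spin glass with finite connectivity. Our constant is not explicit, and the case $p=3$ studied numerically in [4] is not covered.

Section 2 defines the model and the RS equation. Section 3 states the theorems and derives them from four propositions. Section 4 compares them with earlier work, and section 5 discusses what remains open. The propositions are proved in the appendices.

## 2. Preliminaries

Each of $N$ spins $\sigma_i=\pm1$ has $C>p$ half-edges, and each of $M=CN/p$ interactions has $p$ slots. The graph $G$ is a uniformly random matching of slots with half-edges. Let $\sigma_{\partial j}$ be the product of the spins in interaction $j$. The Hamiltonian is $H_0(\sigma)=-\sum_jJ_j\sigma_{\partial j}$, with independent uniform signs $J_j$. Its partition function and Gibbs measure at inverse temperature $\beta$ are $Z_0$ and $\mu$. The Legendre transform of the Franz–Parisi potential is

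$$-\beta\mathcal G=\mathbb E\sum_s\mu(s)\log\sum_\sigma e^{-\beta H_0(\sigma)+h\,s\cdot\sigma},\qquad h=\beta h_{\rm ext}\ge0. \tag{1}$$

We use the abbreviations

$$\theta=\tanh\beta,\qquad \kappa=C\theta^2,\qquad z=e^{-2h},\qquad b=(1-\theta)^{-1}.$$

We write $H(\rho)$ for the binary entropy and $I(m)=\log2-H(\frac{1-m}2)$.

Put $L=Z_0/\mathbb EZ_0$. The transition point is

$$\beta_{\rm K}=1/T_{\rm K}=\sup\{\beta:N^{-1}\mathbb E\log L\to0\}.$$

Lowering $\theta$ averages $L$ over random sign changes of $J$, so $\mathbb E\log L$ is nonincreasing in $\beta$. Since $N^{-1}\mathbb E\log L$ is also uniformly Lipschitz, it tends to zero for all $\beta\le\beta_{\rm K}$.

**The RS equation.** Let $\pi$ be a law on $[-1,1]$ with independent samples $x_1,x_2,\dots$. Let $X_1,X_2,\dots$ be independent copies of $x_1\cdots x_{p-1}$, and let $y,y_1,y_2,\dots$ be independent signs of mean $\theta$. A *solution* is a law satisfying

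$$\pi=\mathcal T_h\pi:=\text{law of }\tanh\Big(h+\sum_{j=1}^{C-1}\operatorname{artanh}(\theta y_jX_j)\Big). \tag{2}$$

Its overlap $Q(\pi,h)$ is the mean of the same expression with $C$ terms. Its free energy is

$$\Phi(\pi,h)=\mathbb E\log\Big[\frac12\sum_{\pm}e^{\pm h}\prod_{j=1}^C(1\pm\theta y_jX_j)\Big]-\frac{C(p-1)}p\,\mathbb E\log(1+\theta y\,x_1\cdots x_p). \tag{3}$$

We often use the variable $n=(1-x)/2$, whose mean is denoted by $\bar n$. The distance between laws is
$$\|\pi-\pi'\|=\sup\Big\{\int f(n)\,d(\pi-\pi'):|f'|,|f''|\le1\Big\}.$$
The first variations in $\pi$ of the two terms in (3) cancel at a solution, and the integrands are smooth. Hence

$$d\Phi=Q\,dh\quad\text{along every Lipschitz family of solutions.} \tag{4}$$

**The planted ensemble.** Reweight the law of $(G,J,s)$ by $L$. Then the signs $y_j=J_js_{\partial j}$ are independent of each other and of $G$, and have mean $\theta$. Put $\tau_i=s_i\sigma_i$, $(y\tau)_j=y_j\tau_{\partial j}$ and $w(y)=\prod_j(1+\theta y_j)$. In this ensemble define

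$$F_N(h)=\frac1N\,\mathbb E\log\Big[2^{-N}\sum_\tau e^{h\sum_i\tau_i}w(y\tau)\Big], \tag{5}$$

and let $\mu_h$ be the corresponding Gibbs measure on $\tau$. The following argument is standard [6].

**Lemma 1.** *We have $\beta\le\beta_{\rm K}$ if and only if $F_N(0)\to0$. In that case*
$$-\beta\mathcal G/N=\log2+(C/p)\log\cosh\beta+F_N(h)+o(1).$$

*Proof.* The logarithm in (5) changes by at most $4\beta$ when a sign is flipped or two slots are exchanged. By Azuma's inequality, deviations of order $N$ from its mean are exponentially unlikely. The same holds for $\log L$ in the original ensemble.

If $\beta\le\beta_{\rm K}$, then $L\ge e^{-o(N)}$ with high probability. Exponentially unlikely planted events are then unlikely in the original ensemble, which gives both assertions. Conversely, suppose $F_N(0)\to0$. For every $\epsilon>0$, the event $|\log L|\le\epsilon N$ then has original probability at least $e^{-\epsilon N}/2$, and concentration gives $\mathbb E\log L=o(N)$. ∎

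From now on $0<\beta\le\beta_{\rm K}$. The term $\tau\equiv1$ in (5) shows that $(C/p)I(\theta)\le\log2$. Thus $\kappa\le1.4p$. Also $H(\frac{1-\theta}2)\ge\frac{\log2}{p+1}$, so $b\le p^2$ for large $p$. Since $\theta\ge1/2$ implies $\kappa\ge p/4$, we get

$$e^{2\beta}\le2b\le K(1+\kappa)^2. \tag{6}$$

Here and below, $K$ and $c$ denote positive constants independent of $p,C,\beta,h$. We choose large constants $a_0$, then $\kappa_0\ge20a_0$, then $K_1$, and finally take $p$ large. Constants may depend on $a_0,\kappa_0,K_1$ only in estimates that are completed by taking $p$ large.

## 3. Results

**Theorem 1.** *There is $p_0$ such that the following holds for $p\ge p_0$, $C>p$ and $0<\beta\le\beta_{\rm K}$. For every $h\ge0$ there is a solution $\pi_h$ of (2) with*

$$\lim_{N\to\infty}\frac{-\beta\mathcal G}N=\log2+\frac Cp\log\cosh\beta+\Phi(\pi_h,h).$$

*Except at one field $h_*(\beta)$ at most, $\pi_h$ is locally unique and continuous in $h$. Below $h_*$ it is the continuation of the trivial solution $x\equiv0$ from $h=0$. Above $h_*$ it is the continuation of $x\equiv1$ from $h=\infty$. For $h>0$ with $h\ne h_*$, the overlap $s\cdot\sigma/N$ converges in probability to $q(\beta,h)=Q(\pi_h,h)$.*

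**Theorem 2.** *For $p\ge p_0$ and $C>p$, there are $\beta_{\rm c}\in(0,\beta_{\rm K})$ and a continuous function $h_*:[\beta_{\rm c},\beta_{\rm K}]\to[0,\infty)$ with the following properties.*

*(a) For $\beta\le\beta_{\rm c}$, the overlap is continuous in $h$.*

*(b) For $\beta_{\rm c}<\beta<\beta_{\rm K}$, we have $h_*(\beta)>0$. The overlap jumps at $h_*(\beta)$ and is continuous elsewhere.*

*(c) $h_*(\beta_{\rm K})=0$. For $\kappa>K_1\log p$, the high-overlap solution extends to a solution $\pi^+$ at $h=0$. On this part of $(0,\beta_{\rm K}]$, the value $\Phi(\pi^+,0)$ increases strictly with $\beta$ and reaches the paramagnetic value $0$ exactly at $\beta_{\rm K}$.*

*(d) Put $h_{\rm c}=h_*(\beta_{\rm c})$ and $q_{\rm c}=q(\beta_{\rm c},h_{\rm c})$. Near $(\beta_{\rm c},h_{\rm c})$, the jump is of order $(\beta-\beta_{\rm c})^{1/2}$, the peak of $\partial_hq$ is of order $(\beta_{\rm c}-\beta)^{-1}$, and $|q(\beta_{\rm c},h)-q_{\rm c}|\asymp|h-h_{\rm c}|^{1/3}$.*

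*(e) Let $u_{\rm c}$ maximize $g(u)=2u(e^{-u}-2e^{-2u})$ on $u>0$. As $p\to\infty$, uniformly in $C>p$,*

$$C\tanh^2\beta_{\rm c}\to1/g(u_{\rm c})\simeq2.507,\qquad p(1-q_{\rm c})\to u_{\rm c}\simeq1.849.$$

We first locate the overlap roughly, then prove replica symmetry wherever it can lie, and finally classify the relevant solutions.

Let $F$ be any subsequential limit of the convex, 1-Lipschitz functions $F_N$. Let $h>0$ be a point where $F$ is differentiable, and put

$$m=F'(h)=1-2\rho,\qquad a=2p\rho.$$

By convexity and concentration, $N^{-1}\sum_i\tau_i\to m$ in probability under $\mu_h$. We distinguish a low-overlap case and a high-overlap case:

- **(L)** $a\ge\max(a_0,\kappa/20)$;
- **(H)** $\kappa\ge\kappa_0$ and $a<\kappa/20$.

If neither holds, then both $\kappa$ and $a$ are at most $\kappa_0$.

**Proposition 1.** *We have $pz\le2a+4\kappa$. In case (H), $\kappa a\le6\log\kappa$ and $\rho\le e^{1-\kappa/4}$. In case (L), $z/4\le\rho\le2z$, and two independent samples from $\mu_h$ differ in at least $\rho N/4$ spins with probability tending to one.*

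For given $\beta$ and $h$ we define two classes of laws.

- $\mathcal L$: $5pz>\max(a_0,\kappa/20)$ and $\int(1-x^2)\,d\pi>z/30$.
- $\mathcal H$, when $\kappa_0\le\kappa\le K_1\log p$: $pz<7\kappa$ and $\kappa p\bar n<4\log\kappa$.
- $\mathcal H$, when $\kappa>K_1\log p$: $\bar n<e^{-\kappa/8}$.

**Proposition 2.** *There is a solution $\pi$ with $Q(\pi,h)=F'(h)$ and $\bar n\le e^{2\beta}\rho$. It belongs to $\mathcal L$ in case (L) and to $\mathcal H$ in case (H), with a fixed margin in the defining inequalities.*

**Proposition 3.** *Each of $\mathcal L$ and $\mathcal H$ contains at most one solution, and this solution is locally Lipschitz in $h$. For $\kappa>K_1\log p$, the solution in $\mathcal H$ exists for every $h\ge0$ and is also locally Lipschitz in $\theta$.*

**Proposition 4.** *Fix $A>0$, and let $\kappa\le2\kappa_0$ and $p$ be large. For each $u\in(0,A]$, exactly one pair $(\pi,h)$ solves (2) with $2(p-1)\bar n=u$. It is locally Lipschitz in $u$. Write $z=\bar ne^{\Lambda(u,\kappa)}$. As $p\to\infty$,*

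$$\Lambda\to2\kappa(e^{-u}-e^{-2u}),\qquad(p-1)(1-Q)\to u,$$

*uniformly in $u,\kappa,C$, together with all derivatives in $(u,\log\kappa)$ up to order three.*

### Proof of Theorems 1 and 2

We use two boundary values. At zero field, $F(0)=0$, which is the value of $\Phi$ at $x\equiv0$. As $h\to\infty$, both $F(h)-h$ and $\Phi(\pi_h,h)-h$ tend to $(C/p)I(\theta)-\log2$.

*The range $\kappa\ge\kappa_0$.* Since $F'$ is monotone, there is $h_*\ge0$ such that (L) holds below $h_*$ and (H) above it. It is finite because $a\le4pz$ in case (L). Propositions 2 and 3 give a locally Lipschitz family of solutions on each side, first on a dense set of fields and then everywhere by continuity. Integrating (4) from $h=0$ and from $h=\infty$ gives $F=\Phi(\pi_h,h)$ on both sides. By Proposition 1, $F'$ jumps at $h_*$ if $h_*>0$.

Suppose that two subsequential limits had thresholds $h_*<h_*'$. They would agree at both thresholds, although one has a strictly larger derivative in between. This is impossible, so the full sequence $F_N$ converges.

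*The range $\kappa\le2\kappa_0$.* Along the curve of Proposition 4, $Q$ decreases strictly with $u$, and

$$u\,\partial_u\log z\longrightarrow1-\kappa g(u) \tag{7}$$

with two derivatives. The function $g$ is positive exactly for $u>\log2$, where $(\log g)''<0$, and it vanishes at infinity. So it has one nondegenerate maximum. Moreover, the limit in (7) has a negative $\kappa$-derivative at each of its zeros.

For large $A$ and $p$ there is therefore a unique $\kappa_{\rm c}$, tending to $1/g(u_{\rm c})$, with the following property. The function $z(u)$ increases strictly for $\kappa\le\kappa_{\rm c}$. For $\kappa>\kappa_{\rm c}$ it increases, then decreases, then increases again. This defines $\beta_{\rm c}$.

By Propositions 1 and 2, the solution representing $F'(h)$ lies on this curve if $pz\le A/5$, and in $\mathcal L$ if $pz>10\kappa_0$. Choose $A>60\kappa_0$ so large that the curve has only one point for each $pz\in[A/6,A/5]$. The two descriptions then join continuously.

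Convexity of $F$ forces $u$ to be nondecreasing in $z$. For $\kappa\le\kappa_{\rm c}$, the solution thus follows the curve without a jump. For $\kappa>\kappa_{\rm c}$, it cannot follow the decreasing part, so it jumps once between the outer branches. Integrating from the two ends again gives $F=\Phi$. The jump occurs where the outer branches have equal $\Phi$. By (4) there is only one such field, so $F_N$ converges here too.

In both ranges $F$ is differentiable away from the jump. Convergence of the overlap in the original ensemble follows from convexity and the argument of Lemma 1. Local uniqueness follows from Propositions 3 and 4. This proves Theorem 1.

*The line and its critical point.* The field $h_*$ is the unique maximizer of $hm_0-F(h)$ for any $m_0$ inside the jump. We can keep $m_0$ fixed under small changes of $\beta$: take $m_0=1-1/p$ in the first range, and an overlap from the decreasing branch in the second. Since $F$ is continuous in $\beta$, so is $h_*$. As $\kappa\downarrow\kappa_{\rm c}$, the two turning points merge and $h_*$ tends to their common field $h_{\rm c}$.

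Near this point, let $u_1(\kappa)$ minimize $\partial_u\log z$. By (7) there are $c_1,c_2>0$ with

$$\partial_u\log z=(c_1+o(1))(u-u_1(\kappa))^2-(c_2+o(1))(\kappa-\kappa_{\rm c}).$$

Also $\partial_uQ$ is bounded away from zero for fixed $p$. The three exponents in (d) follow, and Proposition 4 gives (e).

*The end at $T_{\rm K}$.* By (A.2) below, configurations of magnetization $m$ contribute at most $\kappa m^p/p-I(m)$ to $F_N(0)$. This is nonpositive for all $m$ when $\kappa\le p/2$. Hence $C\tanh^2\beta_{\rm K}\ge p/2$, and in particular $\beta_{\rm c}<\beta_{\rm K}$.

For $\beta$ slightly above $\beta_{\rm K}$, Lemma 1 gives $\limsup F_N(0)>0$, since $F_N(0)$ is a normalized relative entropy. Magnetizations $|m|\le1/2$ make no positive contribution. Those below $-1/2$ make none for odd $p$, and mirror those above $1/2$ for even $p$. So the positive contribution comes from $m\ge1/2$. Restricted free energies are locally Lipschitz in $\beta$, uniformly in $N$. Letting $\beta\downarrow\beta_{\rm K}$, we obtain $F(h)\ge h/2$ at $\beta_{\rm K}$. If $h_*$ were positive, we would have $F'(0+)=0$. Thus $h_*(\beta_{\rm K})=0$.

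Conversely, $h_*=0$ requires $p\le7\kappa$ by Proposition 1, so it suffices to consider $\kappa>K_1\log p$. There the solution in $\mathcal H$ exists for all $h\ge0$ and has a larger overlap than the low-overlap branch. By (4), $\Phi(\pi^+,0)\le0$, with equality exactly when $h_*=0$. Stationarity gives

$$\frac d{d\theta}\Phi(\pi^+,0)=\frac Cp\,\partial_\theta\,\mathbb E\log(1+\theta y\,x_1\cdots x_p)\ge\frac Cp\big(\beta-Kb^2\theta\,pe^{-\kappa/8}\big)>0,$$

where $\partial_\theta$ also acts on the law of $y$. Thus $h_*$ vanishes only at $\beta_{\rm K}$. This completes (b) and (c). ∎

## 4. Relation with previous results

Equation (2) is the RS cavity equation of the planted model, whose use for the Franz–Parisi potential goes back to Zdeborová and Krzakala [7]. The two-body ansatz of [4] treats the cavity field as Gaussian, whereas (2) keeps its whole law. Theorem 2(c) shows that, for large $p$, the crossing condition of [4] gives the true $T_{\rm K}$ once this approximation is removed.

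Rigorous variational formulas are known for the zero-field transition point and for planted free energies [8, 9], including prescribed degrees [10]. They rely on the Nishimori identity, which makes the planted configuration behave like another replica. The field in (1) destroys this identity.

The Mézard–Parisi formula has recently been proved for a class of diluted models [11]. Its upper bound uses a positivity condition that the biased signs $y_j$ violate, and the formula does not by itself decide whether replica symmetry holds. General RS theorems such as [12] concern high-temperature or subcritical regimes. Estimates around a planted configuration have been used to prove shattering [13, 14]. These are bounds, and they do not give the value of (1) or its critical point.

Several of our tools are borrowed. The cavity identities in Appendix B follow the constructions of Panchenko [15] and of Coja-Oghlan and Perkins [16], with the pinning argument of [8, 17]. Cavity contractions and truncated moments at large $p$ are due to Talagrand [18]. Locating the jump by integration is a Maxwell construction, as in coding theory [19].

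Two steps are specific to the present problem. The contraction in Appendix B separates off the mean overlap, so it remains valid at the critical point, where that mode is marginal. Lemma 2 controls the rare spins that disagree with the reference configuration with appreciable probability. These are most dangerous near $\kappa=\frac12\log p$.

## 5. Concluding remarks

Three limitations deserve mention. First, the margin in Lemma 2 is only a power of $\log p$, so the proof gives a very large $p_0$. Small $p$ would need different estimates.

Second, the Legendre transform determines only the convex envelope of the potential. We make no claim about the barrier inside the jump, where replica symmetry may be broken.

Third, the critical point is predicted to have the fluctuations of the random-field Ising model [20]. We have proved its thermodynamic exponents, but have not studied its finite-size fluctuations.

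To summarize, for large $p$ and every $C>p$, one RS equation gives the exact free energy of the coupled system for all $T\ge T_{\rm K}$ and $h\ge0$. It also gives the first-order line, its critical point and the glass transition temperature.

## Appendix A. Proof of Proposition 1

Fix $\tau$ with magnetization $m$. The spins seen by the slots are independent signs of mean $m$, conditioned on an event of probability at least $1/(CN+1)$. For nonnegative $f_j$, therefore,

$$\mathbb E_G\prod_jf_j(\tau_{\partial j})\le(CN+1)\prod_j\sum_\pm\frac{1\pm m^p}2f_j(\pm1). \tag{A.1}$$

By Jensen's inequality, configurations of magnetization $m$ contribute to (5) at most

$$hm-I(m)+\frac Cp\,\mathbb E\log(1+\theta ym^p)\le hm-I(m)+\frac\kappa p\,m^p, \tag{A.2}$$

up to $o(1)$. At $m=F'(h)$, this bounds $F(h)$.

We compare it with two lower bounds:

$$F(h)\ge h-\log2+\frac CpI(\theta),\qquad F(h)\ge\log\cosh h. \tag{A.3}$$

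The first comes from $\tau\equiv1$. For the second, let $\phi=2^N\mu$ and $t=\tanh h$. Let $P_t$ be the symmetric Markov operator that multiplies the mean of each spin by $t$, independently. Then $\sum_\sigma\mu(\sigma)e^{hs\cdot\sigma}=(\cosh h)^NP_t\phi(s)$. Since $P_t=P_{\sqrt t}^2$, Jensen's inequality gives, for the uniform average,

$$\operatorname{Av}[\phi\log P_t\phi]\ge\operatorname{Av}[P_{\sqrt t}\phi\,\log P_{\sqrt t}\phi]\ge0.$$

This proves the second bound. In particular $m>0$, and so $m^p\le e^{-a}$.

Put $\rho_0=z/(1+z)$. The second bound in (A.3), together with (A.2), gives

$$(\sqrt\rho-\sqrt{\rho_0})^2\le{\rm KL}(\rho\,\|\,\rho_0)\le\varepsilon:=\kappa m^p/p. \tag{A.4}$$

Hence $pz\le2a+4\kappa$. In case (L), $\varepsilon\le40e^{-a}\rho$, so $\rho/2\le\rho_0\le2\rho$ and $z/4\le\rho\le2z$.

**Case (H).** Pinsker's inequality gives $I(\theta)-\mathbb E\log(1+\theta ym^p)\ge\theta^2(1-m^p)^2/2$. Using the first bound in (A.3), together with $H(\rho)\le\rho\log(e/\rho)$ and $pz\le6\kappa$, we find

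$$\kappa(1-e^{-a})^2\le a\log(33\kappa/a).$$

This fails for $1\le a\le\kappa/20$. For $a\le1$ it gives $\kappa a\le6\log\kappa$.

Next apply $\log\sum W\le2\log\sum\sqrt W$ to $W=w(y\tau)/w(y)$. Each interaction with $\tau_{\partial j}=-1$ contributes $\sqrt{1-\theta^2}$ to $\mathbb E_y\sqrt W$. By (A.1) and (A.3),
$$0\le2H(\rho)-\kappa(1-m^p)/2p.$$
Since $1-m^p\ge p\rho$ for $a\le1$, this gives $\rho\le e^{1-\kappa/4}$.

**Case (L).** Restrict $\tau$ to magnetizations within $\eta$ of $m$. We let $\eta\to0$ after $N\to\infty$ and omit terms in exponents that vanish in this limit. Let $Z$ be the sum in (5), including the factor $2^{-N}$, under this restriction. By (A.3), $Z\ge(\cosh h)^N$ with high probability.

The law of $y$ has density $w(y)$ with respect to uniform signs. The substitution $y\mapsto y\tau$ therefore gives, for every event $\mathcal E$ invariant under relabeling of spins,

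$$\mathbb E\Big[2^{-N}\sum_\tau e^{h\sum_i\tau_i}w(y\tau)1_{\mathcal E}(G,y\tau)\Big]=\mathbb E[Z1_{\mathcal E}(G,y)]\le(\cosh h)^Ne^{N\varepsilon}\,\widetilde{\mathbb P}(\mathcal E). \tag{A.5}$$

The inequality follows as in (A.1), with $\widetilde{\mathbb P}$ defined as follows. Each interaction independently draws its sign and its slot spins with weight
$$(1+\theta y)(1+\theta y\tau_1\cdots\tau_p)\prod_i(1+m\tau_i).$$
List the positive slots in random order, followed by the negative slots in random order. Match this list to the half-edges of a fixed configuration of magnetization $m$, listed with the positive ones first.

Changing one slot spin can be coupled to at most two exchanges in this matching. For the two choices of $Y(G,y)$ below, Azuma's inequality thus gives

$$\widetilde{\mathbb P}(|Y-\widetilde{\mathbb E}Y|\ge Nt)\le2e^{-Nt^2/\varsigma^2},$$

with the stated $\varsigma$. The same coupling shows that $\widetilde{\mathbb E}Y/N$ varies by $O(\eta)$ over the window of magnetizations.

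Apply (A.5) to the event that $Y$ is close to $\mathbb EY$. This event has $\widetilde{\mathbb P}$-probability at least $e^{-N\varepsilon}$, so $|\widetilde{\mathbb E}Y-\mathbb EY|\le N\varsigma\sqrt\varepsilon$. Now apply (A.5) to the upper tail of $Y$. With high probability, all but a vanishing $\mu_h$-mass of configurations are *good*, meaning that they lie in the window and satisfy

$$Y(G,y\tau)\le Y(G,y)+3N\varsigma\sqrt\varepsilon.$$

If $m\ge0.9$, take $Y=\log w(y)$, for which $\varsigma^2\le Kb^2\kappa/p$. Comparison with $\tau\equiv1$ shows that the good configurations in any ball of radius $\rho N/4$ have mass at most

$$\exp N\big[H(\rho/4)-2h\rho+3\varsigma\sqrt\varepsilon\big].$$

Here $\rho\le0.05$ and $2h\ge\log(1/\rho)-1$, so $2h\rho-H(\rho/4)\ge\rho/2$. By (6), $\varsigma\sqrt\varepsilon\le Ka^Ke^{-a/2}\rho$. The exponent is negative when $a_0$ is large.

If $m<0.9$, take $Y=\log\sum_{\tau'}w(y\tau')$, summed over the ball of radius $\rho N/4$ around $1$. Now $\varsigma^2\le p^K$. Compare the ball around a good $\tau$ with the ball around $1$. The part of the former that lies in the window has mass at most $\exp N[3\varsigma\sqrt\varepsilon-3h\rho/2]$. By (A.4) and Pinsker's inequality, $h\ge m/2$. Hence $h\rho\ge m/40$, while $\varsigma\sqrt\varepsilon\le p^Km^{p/2}$. The exponent is again negative. ∎

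## Appendix B. Proof of Proposition 2

### B.1. Cavity identities

Let $G_{i,k}$ have $N-i$ spins and $M-Ci-k$ interactions, with the slots matched uniformly into the half-edges. We call the unmatched half-edges *ports*. Up to an event of vanishing probability, this graph is obtained from $G$ by deleting $i$ spins with their interactions, and $k$ further interactions. Gibbs weights change by bounded factors. The concentration of the magnetization and the last statement of Proposition 1 therefore remain valid.

Choose $i$ and $k$ uniformly from $\{\omega,\dots,2\omega\}$. Mark $\ell$ random ports, with $\ell$ uniform on $\{1,\dots,\ell_0\}$. A *state* $\gamma$ is a configuration of the marked spins. Brackets $\langle\cdot\rangle$ average over independent states drawn from the Gibbs measure. Let $x^\gamma=1-2n^\gamma$ be the conditional mean of the spin at a port, and let a bar denote the average over ports. In this appendix, $o(1)$ refers to $N\to\infty$, then $\omega\to\infty$, then $\ell_0\to\infty$.

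Given the state, the spins at any fixed number $r$ of random ports are asymptotically independent. Indeed, let $e_\ell$ be the mean entropy of one port spin given $\ell$ others. It decreases with $\ell$. The mean relative entropy of the $r$ spins with respect to the product of their marginals is $\sum_{j<r}(e_\ell-e_{\ell+j})$. Its average over $\ell$ is at most $r^2/\ell_0$.

Attach a new spin by $C-1$ interactions to random ports. Let $\mathbf E$ average over these ports and the new signs, and let $X_j^\gamma$ be the product of the $p-1$ means entering interaction $j$. Put

$$Z_\gamma^\pm=\prod_{j<C}(1\pm\theta y_jX_j^\gamma),\quad Z_\gamma=Z_\gamma^++zZ_\gamma^-,\quad\lambda_\gamma=\frac{zZ_\gamma^-}{Z_\gamma^+},\quad\hat n_\gamma=\frac{\lambda_\gamma}{1+\lambda_\gamma}.$$

After relabeling, this operation turns $G_{i+1,k-1}$ into $G_{i,k}$ with a uniformly chosen port, up to a vanishing error. The shift changes the law of $(i,k)$ by $O(1/\omega)$. By conditional independence, the weight of state $\gamma$ is multiplied by $Z_\gamma/\langle Z\rangle$, and the mean at a further random port is unchanged in the limit.

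Let $f$ be a continuous function of the empirical law of $(n^1,n^2)$ over ports, for two states labeled $1$ and $2$. For every continuous $\varphi$ we obtain

$$\mathbb E\big\langle f\,\overline{\varphi(n^1,n^2)}\big\rangle=\mathbb E\Big\langle f\,\mathbf E\Big[\varphi(\hat n_1,\hat n_2)\frac{Z_1Z_2}{\langle Z\rangle^2}\Big]\Big\rangle+o(1). \tag{B.1}$$

Similarly, attaching one interaction to $G_{i,k+1}$ gives $G_{i,k}$ with a uniformly chosen interaction. A random slot of that interaction holds an asymptotically uniform spin. With $v_\gamma=1+\theta yx^\gamma X^\gamma$, this gives

$$m\,\mathbb E\langle f\rangle=\mathbb E\Big\langle f\,\mathbf E\Big[\frac{(x^1+\theta yX^1)v_2}{\langle v\rangle^2}\Big]\Big\rangle+o(1). \tag{B.2}$$

Since $f\ge0$ is arbitrary, these identities yield bounds that hold, up to $o(1)$, outside a set of states of vanishing weight. For fixed $p,C,\beta,h$, all quantities below are bounded. Exceptional states thus contribute only $o(1)$, and we disregard them.

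### B.2. Bounds on a single state

Rewriting (B.2) in terms of $n$ gives
$$\rho\,\mathbb E\langle f\rangle=\mathbb E\langle f\,\mathbf E[n(1-\theta yX)/\langle v\rangle]\rangle+o(1).$$
Hence

$$\bar n\le e^{2\beta}\rho. \tag{B.3}$$

In case (L), sample two configurations independently given the same state. There are finitely many states, so they still differ in at least $\rho N/4$ spins with high probability. Let $U$ be their number of disagreements on the added interaction. Its mean, with weight $f$, is at least $p\rho/4$.

Adding the interaction changes the joint law of the state, the ports and the spins by a density at most $e^{8\beta}$. Before the addition, $U$ is binomial with parameters $p$ and $(1-\overline{x^2})/2$. The entropy inequality $\mathbb E_{\rm new}U\le8\beta+\log\mathbb E_{\rm old}e^U$ gives

$$a/8\le8\beta+p\sup_{{\rm supp}f}\big(1-\overline{x^2}\big),$$

unless $\mathbb E\langle f\rangle\to0$. By (6), $\beta\le K\log a$. For large $a_0$ we conclude that

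$$1-\overline{x^2}\ge\rho/5\ge z/20\quad\text{in case (L).} \tag{B.4}$$

We call the situation *dilute* when (L) fails and $\kappa\le K_1\log p$. Then $\theta^2\le K_1\log p/p$, and Proposition 1 and (B.3) give

$$pz\le K(1+\kappa),\qquad(1+\kappa)p\bar n\le K\log(2+\kappa). \tag{B.5}$$

**Lemma 2.** *Let $\kappa\le K_1\log p$. For any weighted family of states satisfying (B.5),*

$$\mathbf E\Big[\hat n_1^2\frac{Z_1}{\langle Z\rangle}\Big]\le\frac{\epsilon_p}{(1+\kappa)^{1/3}}\left(\mathbf E\Big[\hat n_1\frac{Z_1}{\langle Z\rangle}\Big]+\frac1{p(1+\kappa)}\right),$$

*where $\epsilon_p\to0$ as $p\to\infty$.*

*Proof.* By Jensen's inequality, the integrand on the left is at most $\lambda_1^2\langle Z_1^+/Z_\gamma^+\rangle$. For fixed $\gamma$ its expectation factorizes over interactions, and each factor is $1+O(\theta^2)$. So it is at most $z^2e^{K\kappa}$. This is at most $p^{-3/2}$ when $\kappa\le c\log p$, which suffices.

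Now let $\kappa\ge c\log p$. Put $S_0=-2\beta\sum_{j<C}y_j$ and $\lambda_0=ze^{S_0}$, the value of $\lambda$ when all $X_j=1$. Consider any product of fixed powers of $\lambda_0$, $\lambda_\gamma$ and $Z_\gamma^\pm$ that reduces to $\lambda_0$ when all $X_j^\gamma=1$. After averaging over $y_j$, each interaction factor equals $1$ at $X=1$, because $\mathbb Ee^{-2\beta y}=1$. Its gradient in the variables $X$ is $O(\theta^2)$. Since $\mathbf E(1-X)\le2p\bar n$, (B.5) shows that

$$\mathbf E[\text{such a product}]\le z\kappa^K\le\kappa^K/p. \tag{B.6}$$

Let $R$ be a large constant. On $\{\lambda_0<\kappa^{-R}\}$ and $\{\lambda_0>\kappa^R\}$, the integrand is at most, respectively,

$$\kappa^{-R}\frac{\lambda_1^2}{\lambda_0}\Big\langle\frac{Z_1^+}{Z_\gamma^+}\Big\rangle\qquad\text{and}\qquad\kappa^{-R}\lambda_0\Big\langle\frac{Z_1^+}{Z_\gamma^+}+\frac{Z_1^-}{Z_\gamma^-}\Big\rangle.$$

By (B.6), these parts contribute at most $\kappa^{-2}/p$.

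On the remaining event, $S_0$ lies in an interval $\mathcal I$ of length $2R\log\kappa$. There we bound the integrand by
$$V=\hat n_1Z_1/\langle Z\rangle=zZ_1^-/\langle Z\rangle.$$
Flipping one $y_j$ changes $S_0$ by $4\beta$, and changes $V$ by a factor at most $e^{4\beta}$. Coupling adjacent values of $S_0$ by one flip shows that $e^{-t}\mathbf E[V\mid S_0=t]$ is nonincreasing in $t$.

Let $\mathbf P^-$ have density $e^{S_0}$. Under it the signs are independent with mean $-\theta$. The monotonicity gives

$$\mathbf E[V;S_0\in\mathcal I]\le\frac{\mathbf P^-(S_0\in\mathcal I)}{\mathbf P^-(S_0\le\inf\mathcal I)}\,\mathbf EV. \tag{B.7}$$

Under $\mathbf P^-$, $S_0$ has variance $(4+o(1))\kappa$ as $p\to\infty$. The Berry–Esseen error is $O(p^{-1/2})$, smaller than every inverse power of $\kappa$.

If $\inf\mathcal I$ is at most $R\sqrt{\log\kappa}$ standard deviations below the mean, or lies above it, the ratio in (B.7) is at most $K(\log\kappa)^{3/2}\kappa^{-1/2}$. Otherwise $\mathbf P^-(S_0\in\mathcal I)\le\kappa^{-R^2/4}$. In that case Cauchy–Schwarz and (B.6) give

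$$\mathbf E[V;S_0\in\mathcal I]\le\big(\mathbf E[V^2/\lambda_0]\;z\,\mathbf P^-(S_0\in\mathcal I)\big)^{1/2}\le\kappa^{-2}/p.$$

Both bounds suffice, since $\kappa\ge c\log p$. ∎

Combining Lemma 2 with (B.1) and (B.5), we obtain

$$p\,\overline{n^2}\le K\epsilon_p(1+\kappa)^{-5/4}\quad\text{in the dilute case.} \tag{B.8}$$

### B.3. All states coincide

Put
$$D=\overline{(n^1-n^2)^2},\qquad\delta=\bar n^1-\bar n^2,\qquad\Delta X=X^1-X^2.$$
Let $s_*$ and $q_*\le1$ be the upper bounds on the second moments of $n$ and $x$ supplied by (B.3), (B.4) and (B.8), as applicable.

With $q_{\gamma\gamma'}=\overline{x^\gamma x^{\gamma'}}$, we have $\mathbf E(\Delta X)^2=q_{11}^{p-1}+q_{22}^{p-1}-2q_{12}^{p-1}$. Also $q_{11}+q_{22}-2q_{12}=4D$ and $|q_{11}-q_{22}|\le4|\delta|+8\sqrt{s_*D}$. Taylor's formula gives

$$\mathbf E(\Delta X)^2\le Kq_*^{p-3}\big[p(1+ps_*)D+p^2\delta^2\big]. \tag{B.9}$$

Let $d_j=\operatorname{artanh}(\theta X_j^1)-\operatorname{artanh}(\theta X_j^2)$, so that $|d_j|\le b\theta|\Delta X_j|$. Let
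$$W=(\hat n_1^2+\hat n_2^2)Z_1Z_2/\langle Z\rangle^2.$$
Since $d\hat n/d\log\lambda\le\hat n$, identity (B.1) gives

$$\mathbb E\langle D\rangle\le4\,\mathbb E\Big\langle\mathbf E\Big[W\Big(\sum_jy_jd_j\Big)^2\Big]\Big\rangle+o(1).$$

Regard $t_j=\theta y_j$ as a real variable in $[-\theta,\theta]$. The weight $W$ is a sum of two products of fixed powers of $Z_1^-,Z_2^-,Z_1,Z_2,\langle Z\rangle$. Each of these is a positive combination of terms $\prod_j(1\pm t_jX_j^\gamma)$. Consequently, derivatives of $W$ of bounded order are at most $Kb^KW$ in absolute value. Removing one or two interactions changes $W$ by a factor at most $Kb^K$ and makes it independent of those interactions.

Each diagonal term is therefore at most $Kb^K\theta^2\,\mathbf E(\Delta X)^2\,\mathbf EW$. For $j\ne l$, apply

$$\mathbb E_y[y\varphi(\theta y)]=\tfrac12[\varphi(\theta)-\varphi(-\theta)]+\tfrac\theta2[\varphi(\theta)+\varphi(-\theta)] \tag{B.10}$$

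to both signs, which gains a factor $\theta^2$. Summing, we get

$$\mathbf E\Big[W\Big(\sum_jy_jd_j\Big)^2\Big]\le Kb^K(\kappa+\kappa^2)\,\mathbf E(\Delta X)^2\,\mathbf EW. \tag{B.11}$$

The dilute case needs a sharper bound. Let $W_0$ be $W$ at $t_j=t_l=0$. Then (B.10) gives

$$\mathbb E_{y_j,y_l}[y_jy_lW]=\theta^2(1+\partial_{t_j})(1+\partial_{t_l})W\big|_{t_j=t_l=0}+O(\theta^3)W_0.$$

The differentiated expression equals $W_0$ times a linear combination of products $X_j^\gamma X_l^{\gamma'}$, where either factor may also be $1$. The coefficients do not depend on interactions $j,l$, and their absolute values sum to at most $K$. Moreover $d_j=\theta\Delta X_j(1+O(\theta^2))$. Since $\mathbf E(1-X^\gamma)^2\le4p\bar n^\gamma$, we have

$$(\mathbf E[X^\gamma\Delta X])^2\le8p^2\delta^2+8p\bar n^\gamma\,\mathbf E(\Delta X)^2.$$

Using (B.5) and $\kappa\theta\le1$, we may replace the right side of (B.11) by

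$$K\big[\kappa\log(2+\kappa)\,\mathbf E(\Delta X)^2+\kappa^2p^2\delta^2\big]\,\mathbf EW. \tag{B.12}$$

In both bounds, the coefficient of $\mathbf EW$ is an admissible function $f$ in (B.1). Reading (B.1) from right to left replaces $\mathbf EW$ by at most $2s_*$. With (6) and (B.9) we obtain, up to $o(1)$,

$$\mathbb E\langle D\rangle\le\begin{cases}Ka^Ke^{-a/20}\,\mathbb E\langle D+p\delta^2\rangle&\text{in case (L)},\\ K\kappa^Kp^2e^{-\kappa/8}\,\mathbb E\langle D\rangle&\text{in case (H) with }\kappa>K_1\log p,\\ K\epsilon_p\,\mathbb E\langle D+p(1+\kappa)\delta^2\rangle&\text{in the dilute case.}\end{cases} \tag{B.13}$$

If $\kappa>K_1\log p$ and $K_1$ is large, then $\delta^2\le D$ already gives $\mathbb E\langle D\rangle\to0$.

For $\kappa\le K_1\log p$, we control $\delta$ by the fact that all states have the same total magnetization. Take $f=\delta$ in (B.2), and subtract the corresponding identity for the spin in state $2$:

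$$\mathbb E\Big\langle\delta\,\mathbf E\,\frac{(x^1-x^2)(1-\theta^2X^1X^2)+\theta y\,\Delta X\,(1-x^1x^2)}{\langle v\rangle^2}\Big\rangle=o(1).$$

Here $\mathbb E_y\langle v\rangle^{-2}=1+O(\theta^2)$ and $\mathbb E_y[y\langle v\rangle^{-2}]=O(\theta)$. By (B.3), (B.4) and (B.9),
$$\mathbf E|\Delta X|\;\overline{1-x^1x^2}\le Ka\,q_*^{(p-3)/2}\sqrt D\le K\sqrt D.$$
It follows that $\mathbb E\langle\delta^2\rangle\le K\theta^4\,\mathbb E\langle D\rangle+o(1)$. Since $p(1+\kappa)\theta^4\le K(\log p)^3/p$, (B.13) gives $\mathbb E\langle D\rangle\to0$ in this range too.

Thus $Z_\gamma/\langle Z\rangle$ and $v_\gamma/\langle v\rangle$ tend to $1$ in probability. Let $\pi$ be the empirical law of a state. In (B.1), take $f=\int\varphi\,d(\pi-\mathcal T_h\pi)$, with $\varphi$ depending on one argument. This shows that every limiting distribution of $\pi$ is supported on solutions. Identity (B.2) then gives $Q(\pi,h)=m$ on that support. Membership in $\mathcal L$ or $\mathcal H$ follows from (B.3), (B.4) and Proposition 1. ∎

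## Appendix C. Proof of Proposition 3

Let $\pi,\pi'$ belong to the same class, and put $\pi_t=(1-t)\pi+t\pi'$. Let $r_t$ and $s_t$ be the means of $n$ and $n^2$ under $\mathcal T_h\pi_t$. Write $n(S)=ze^S/(1+ze^S)$. For a test function $f$ put $\varphi(S)=f(n(S))$.

Varying one input at a time gives $\frac d{dt}\int f\,d\mathcal T_h\pi_t=\int\psi\,d(\pi'-\pi)$, where

$$\psi(n)=(p-1)\,\mathbb E\,\Gamma((1-2n)X'),\qquad\Gamma(X)=(C-1)\,\mathbb E\,\varphi(S'-2y\operatorname{artanh}\theta X).$$

Here $X'$ is a product of $p-2$ inputs, and $S'$ is the contribution of $C-2$ interactions.

Suppose $|f'|,|f''|\le1$. Then $|\varphi'|+|\varphi''|\le Kn$, and the bound improves to $Kn^2$ if $f'(0)=0$. Using (B.10) for $\Gamma'$, we obtain

$$|\psi'|+|\psi''|\le Kb^K\kappa p\,\mathbb E|X'|\;r_t, \tag{C.1}$$

with $s_t$ in place of $r_t$ when $f'(0)=0$. We also use

$$\mathbb E_y\frac{1-\theta yX}{1+\theta yX}=1-\frac{2\theta^2X(1-X)}{1-\theta^2X^2},\qquad\mathbb E_y\sqrt{\frac{1-\theta yX}{1+\theta yX}}=\frac{1-\theta^2X}{\sqrt{1-\theta^2X^2}}. \tag{C.2}$$

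**The class $\mathcal L$.** Here $\mathbb E|X'|\le e^{-pz/70}$ and $\kappa\le100pz$. The first formula in (C.2) gives $r_t\le2z$. So (C.1) is at most $K(pz)^Ke^{-pz/70}\le1/2$ for large $a_0$.

**The class $\mathcal H$ with $\kappa>K_1\log p$.** From $n(S)\le e^{S/2}$ and the second formula in (C.2),

$$r_t\le\big(\sqrt{1-\theta^2}+Kb^2\theta^2pe^{-\kappa/8}\big)^{C-1}\le e^{-\kappa/4}.$$

Thus $\mathcal T_h$ maps the class into a compact subset of itself, and (C.1) is at most $1/2$.

In these two cases $\mathcal T_h$ contracts distances. It is also locally Lipschitz in $h$ and $\theta$, so the assertions follow.

**The class $\mathcal H$ with $\kappa\le K_1\log p$.** Here $\mathcal T_h$ need not contract, but the feedback on $\bar n$ is negative. Let $\pi,\pi'$ be solutions at nearby fields $h,h'$. Put

$$\delta=\int n\,d(\pi'-\pi),\qquad\zeta=\sup\Big\{\int f\,d(\pi'-\pi):f(0)=f'(0)=0,\ |f''|\le1\Big\}.$$

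Then $\int\psi\,d(\pi'-\pi)=\psi'(0)\delta+O(\sup|\psi''|)\zeta$. Lemma 2, applied to a single state, gives $s_t\le\epsilon_p(r_t+1/\kappa p)$. It also shows that both solutions satisfy $\kappa p\int n^2\,d\pi\le K\epsilon_p$. In particular $\kappa p\zeta\le K\epsilon_p$.

For $f(n)=n$, both $\varphi'$ and $\varphi''$ equal $n+O(n^2)$. By (B.10),
$$\Gamma'(X)=\kappa\big[(4X-2)r_t+O\big(s_t+(\theta+1/p)r_t\big)\big].$$
Since $\mathbb E(1-X')\le8\log\kappa/\kappa$, for large $\kappa_0$ and $p$ this gives

$$\psi'(0)\le-3\kappa p\,r_t+K\epsilon_p.$$

Put $r_*=\kappa p\int_0^1r_t\,dt$. Integrating in $t$, we find $(\frac12+3r_*)|\delta|\le Kr_*\zeta+K|h-h'|$. Hence

$$|\delta|\le K\zeta+K|h-h'|. \tag{C.3}$$

For $h'$ close to $h$, it follows that $\kappa p(|\delta|+\zeta)\le K\epsilon_p$. Now (C.1) with $f=n^2/2$ gives $|\dot s_t|\le K\epsilon_ps_t$, so $s_t\le2s_0$. A last application of (C.1) gives

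$$\zeta\le K\epsilon_p(|\delta|+\zeta)+K|h-h'|.$$

Together with (C.3), this yields $\|\pi-\pi'\|\le|\delta|+\zeta\le K|h-h'|$. ∎

## Appendix D. Proof of Proposition 4

Constants may now depend on $A$ and $\kappa_0$. Put $k=p-1$ and $\bar n=u/2k$, with $u\in[0,A]$. For any law $\nu$ of $X$ on $[-1,1]$, let $S$ be a sum of $C-1$ independent copies of $S_1=-2\operatorname{artanh}(\theta yX)$. Each fixed exponential moment of $|S|$ is bounded, uniformly in $\nu,p,C$. Define $\Lambda$ by

$$\mathbb E\xi=1,\qquad\xi=\frac{e^{\Lambda+S}}{1+\bar ne^{\Lambda+S}}. \tag{D.1}$$

For large $p$, this determines a unique bounded $\Lambda$, and $\partial_\Lambda\mathbb E\xi\ge c$.

Let $\nu'$ be the law of $\prod_{i=1}^k(1-u\xi_i/k)$, with independent copies $\xi_i$. For $u>0$, fixed points of $\nu\mapsto\nu'$ correspond exactly to the required pairs $(\pi,h)$, through $n=\bar n\xi$ and $z=\bar ne^\Lambda$.

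Suppose that $\nu$ depends on $(u,\log\kappa)$. Let $N_j$ bound its parameter derivatives of order $j$, regarded as functionals on $C^{2j}[-1,1]$. We claim that the corresponding bounds for $\nu'$ satisfy

$$N_j'\le K+KN_j/p\qquad(1\le j\le4), \tag{D.2}$$

where $K$ may depend on $N_1,\dots,N_{j-1}$. The proof has three steps.

*The law of $S$.* For a test function $\varphi$, write
$$\mathbb E_y\varphi(S_1)-\varphi(0)=\varphi_{\rm e}(\theta X)+\theta\varphi_{\rm o}(\theta X),$$
where $\varphi_{\rm e}$ is even and vanishes at $0$, and $\varphi_{\rm o}$ is odd. Every derivative of order $i$ in $(X,\log\kappa)$ is thus $O(\theta^2)\|\varphi\|_{C^{\max(i,2)}}$. So a $j$th parameter derivative of the law of $S_1$ has norm at most $K(1+N_j)/C$ on $C^{2j}$.

Apply the Leibniz rule to the $C-1$ summands. Differentiating $l$ distinct summands gives at most $C^l$ choices and $l$ factors $1/C$. A $j$th derivative of $\mathbb E\varphi(S)$ is therefore at most $K(1+N_j)$, provided that $\varphi$ and its first $2j$ derivatives grow at most exponentially.

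*The law of $u\xi$.* Implicit differentiation of (D.1) gives $|\partial^j\Lambda|\le K(1+N_j)$. Since $u\xi\le Ke^S$, it follows that

$$|\partial^j\mathbb E\psi(u\xi)|\le K(1+N_j)\max_{1\le i\le2j}\sup|\psi^{(i)}|. \tag{D.3}$$

If $\psi'(0)=0$, the index $i=1$ can be omitted, because $|\psi'(v)|\le v\sup|\psi''|$.

*The law $\nu'$.* Each derivative of $f(\prod_i(1-v_i/k))$ in a variable $v_i\in[0,2k]$ supplies a factor $1/k$. By (D.3), the Leibniz terms that differentiate at least two distinct factors contribute at most $K\|f\|_{C^{2j}}$.

The remaining terms add up to $k\,\partial^j\mathbb E\psi(u\xi)$, where $\psi$ is held fixed and $|\psi^{(i)}|\le k^{-i}\|f\|_{C^{2j}}$. The affine part of $\psi$ contributes at most $\|f\|_{C^{2j}}$, because $\mathbb E[u\xi]=u$ exactly. By (D.3), the rest contributes at most $K(1+N_j)\|f\|_{C^{2j}}/k$. This proves (D.2).

Apply the same calculation with $j=1$ to a linear interpolation between two laws, keeping $u$ and $\kappa$ fixed. The inhomogeneous terms disappear, so $\nu\mapsto\nu'$ contracts the dual $C^2$ distance by a factor $K/p$. It has a unique fixed point.

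Start the iteration from $X\equiv1$. By (D.2) and induction on $j$, the bounds $N_1,\dots,N_4$ stay uniformly bounded for large $p$. At the fixed point, $\Lambda$ thus has three uniformly bounded and uniformly Lipschitz derivatives. The same holds for $k(1-Q)$, which is $u\mathbb E\xi$ with one more summand in $S$. The Lipschitz dependence of $\pi$ follows from (D.3).

Finally, $\mathbb E\xi=1$ and $\mathbb E\xi^2\le K$ imply $\mathbb EX\to e^{-u}$ and $\mathbb EX^2\to e^{-2u}$. By (D.1) and (C.2),

$$\Lambda=-\log\mathbb Ee^S+O(1/p)\longrightarrow2\kappa(e^{-u}-e^{-2u}).$$

One more summand changes $\xi$ by a factor $1+O(\theta)$, so $k(1-Q)\to u$. These limits are uniform, and the derivative bounds upgrade them to convergence with three derivatives. ∎

## References

[1] S. Franz, M. Mézard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, *Europhys. Lett.* **55** (2001) 465.

[2] S. Franz and G. Parisi, *J. Physique I* **5** (1995) 1401.

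[3] S. Franz and G. Parisi, *Phys. Rev. Lett.* **79** (1997) 2486.

[4] M. Ueda and S. Sasa, Calculation of 1RSB transition temperature of spin glass models on regular random graphs under the replica symmetric ansatz, arXiv preprint (2013).

[5] A. Barrat, S. Franz and G. Parisi, *J. Phys. A* **30** (1997) 5593.

[6] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. 49th FOCS* (2008) 793.

[7] L. Zdeborová and F. Krzakala, *Phys. Rev. B* **81** (2010) 224205.

[8] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Adv. Math.* **333** (2018) 694.

[9] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, arXiv:1704.01043.

[10] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou and M. Pasch, Inference and mutual information on random factor graphs, arXiv:2007.07494.

[11] OpenAI, The Mézard–Parisi formula for diluted spin glasses, preprint (2026); D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545.

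[12] R. Biswas, W.-K. Chen and A. Sen, On the replica symmetric solution in general diluted spin glasses, arXiv:2410.15599.

[13] A. El Alaoui, A. Montanari and M. Sellke, Shattering in pure spherical spin glasses, arXiv:2307.04659.

[14] L. Zhou, N. Shutty, M. Sellke and S. P. Jordan, Gibbs sampling in the shattered phase by decoded quantum interferometry, arXiv:2609.40345.

[15] D. Panchenko, *Ann. Probab.* **41** (2013) 1315.

[16] A. Coja-Oghlan and W. Perkins, Spin systems on Bethe lattices, arXiv:1808.03440.

[17] A. Montanari, *Eur. Trans. Telecommun.* **19** (2008) 385.

[18] M. Talagrand, *Probab. Theory Relat. Fields* **117** (2000) 303; *Mean Field Models for Spin Glasses* (Springer, 2011).

[19] C. Méasson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, arXiv:cs/0506083.

[20] S. Franz and G. Parisi, *J. Stat. Mech.* (2013) P11012; G. Biroli, C. Cammarota, G. Tarjus and M. Tarzia, *Phys. Rev. Lett.* **112** (2014) 175701.
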